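# How accurately can a population learn by copying? Optimal teaching of well-mixed Brownian agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of collective learning of Jung *et al.*, agents copy mutating policies from partners whose memory earns a higher reward. We ask how small the policy error can be made when the memory, the reward and the teaching rule may all be chosen freely. We consider $N$ agents that meet in uniformly random pairs, each at rate $\lambda$, and whose drift is set by a scalar, initially Gaussian policy. The policy mutates with diffusion coefficient $\mathcal D$ and can be copied but not read. It is observed through white noise of fixed amplitude, with Fisher information $I$ per unit time. For $N\to\infty$ followed by $t\to\infty$, we prove that the smallest mean square error is exactly
$$\sqrt{2\mathcal D/I}+12\ln(3-\sqrt3)\,\mathcal D/\lambda .$$
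No teaching rate removes the first term. The optimum is attained by the protocol of Jung *et al.* with deterministic teaching and a memory rate tending to $\sqrt{2\mathcal DI}$.

Finite populations with unlimited memory, a common clock and a common random seed can do much better. Let $\varepsilon=2\mathcal DI/\lambda^2\to0$ and $\varepsilon^{-1-\eta}\le N\le e^{1/\varepsilon}$, with $\eta>0$ fixed. The smallest error at a prescribed late time is then asymptotic to $\sqrt{2\mathcal D/I}\,\tanh[\sqrt\varepsilon\ln(N/\varepsilon)]$, which increases with $N$. Among all population sizes, the best is $N=\varepsilon^{-1+o(1)}$.

## I. Introduction

A swarm of simple robots can adapt without a supervisor if each robot scores its recent behavior and adopts the control parameters of better-scoring neighbors [1]. Jung and coworkers have built a kinetic theory of this process [2–4]. One of its main predictions is an uncertainty relation. With mutation rate $\mathcal D$, the stationary policy variance is $\sqrt{2\mathcal D/\lambda_0}$ and the learning time is $(2\mathcal D\lambda_0)^{-1/2}$, so their product is $1/\lambda_0$. The effective learning rate $\lambda_0$ is proportional to the teaching rate, to the sharpness of the teaching rule and to the curvature of the reward. All three are chosen by the designer. Reference [3] also shows on examples that fast teaching distorts the copied memory, and that the outcome changes when the memory is not copied. This leaves open whether the loss of accuracy is a defect of particular protocols or a limit on copying itself.

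Several earlier ideas bear on this question. In animal breeding, it is known that selection on recorded data leaves the prediction error of breeding values unchanged, which limits the reduction of genetic variance [5–7]. Stroud attached Kalman estimates of fitness to the individuals of a genetic algorithm [8]. Replicator–mutator equations have been identified with filtering equations (see [9] and references therein). Brownian particles that copy the better member of a random pair obey the Fisher–KPP equation [10]. Limits on learning speed are known for a class of evolution strategies under noise [11], for rational agents who see only each other's actions [12], and for gossiping bandit algorithms [13]. To our knowledge, the best accuracy over all copying protocols has not been determined, for either infinite or finite populations.

Here we determine it for well-mixed Brownian agents with a scalar policy and policy-independent noise. We work with the agent-based model, without a closure and without linearizing the teaching rule. The starting point is the breeders' observation, in the form that a policy cannot be selected more accurately than it can be estimated. The new step is to count how much evidence from *relatives*, meaning agents whose policies share an ancestor, any protocol can deliver to an agent. Almost none arrives within the time $\lambda^{-1}\ln N$ that a message needs to cross the population. An infinite population is therefore limited by the information of a single agent, whereas a finite one can pool its observations.

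Section II defines the model. Section III proves a lower bound for every protocol and every $N$ (Theorem 1). Section IV finds the exact optimum of the kinetic limit (Theorem 2), and Sec. V the asymptotic optimum of finite populations at weak mutation (Theorem 3). Section VI discusses the results and their limitations. Two longer proofs are given in the appendices.

## II. Agent-based model and admissible protocols

### A. Physical dynamics and mutations

Each of $N\ge2$ agents has a mobility $b_i\in\mathbb R$, its policy, and moves according to $dr_i=b_iF\,dt+\sqrt{2D}\,dW_i$, with $F\neq0$ and $D>0$. This is the active Ornstein–Uhlenbeck agent of Ref. [3] at zero persistence time. The target velocity is $V_\odot$. Define the policy error $\theta_i=b_i-V_\odot/F$ and the observation $dX_i=(dr_i-V_\odot dt)/F$. Between teaching events,
$$
d\theta_i=\sqrt{2\mathcal D}\,dB_i,\qquad dX_i=\theta_i\,dt+I^{-1/2}dW_i,\qquad I=\frac{F^2}{2D}. \tag{1}
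$$
The $B_i$ and $W_i$ are independent Brownian motions, and $\mathcal D>0$. The initial errors are independent Gaussians of mean $\mu_0$ and variance $\sigma_0^2\ge0$.

### B. Memory and teaching

Each pair of agents meets at the times of an independent Poisson process of rate $\lambda/(N-1)$. In the notation of the kinetic equation of Ref. [3], $\lambda=2\lambda_T\rho A_c$.

In the protocol of Ref. [3], each agent holds a memory $\mathcal M_i=V_\odot+Fm_i$, where
$$
dm_i=\lambda_{\mathcal M}\,(dX_i-m_i\,dt), \tag{2}
$$
and earns the reward $\mathcal R_i=-F^2m_i^2$. When $i$ meets $j$, agent $i$ becomes the teacher with probability $\frac12[1+\tanh\alpha_T(\mathcal R_i-\mathcal R_j)]$. The student copies both policy and memory.

### C. General protocols and learning error

A *path* follows an agent forward in time and may pass to the partner at any meeting. The *cone* $C(i,t)$ is the set of points $(j,s)$ from which a path leads to $(i,t)$. Only observations made in this cone can have reached agent $i$.

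A *protocol* decides, at each meeting, which of the two incoming policies each participant leaves with. The decision may be any measurable function of

- the observations in the cones of the two participants;
- the list of all meetings so far, with their times;
- an independent random seed shared by all agents.

This class contains every way of building memories from observations, of copying, keeping or merging them, and of turning them into teaching probabilities. The restriction, shared with Ref. [3], is that a policy is a black box whose value is neither read nor edited. Each policy thus has a *lineage*, the path along which it was handed down.

We study the smallest achievable error,
$$
\mathcal E_N(t)=\inf_{\text{protocols}}\ \frac1N\sum_{i=1}^N\mathbb E\,\theta_i(t)^2 . \tag{3}
$$
It includes both the diversity of the population and the squared bias of its mean.

## III. What an agent can know about its own policy

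### A. A single lineage

We use the Kalman–Bucy theorem [14] in the following form. Suppose $(\theta,X)$ obeys Eq. (1) and $\theta(0)$ is Gaussian with mean $m(0)$ and variance $P(0)$. Given $X$ up to time $t$, $\theta(t)$ is Gaussian with mean $m(t)$ and variance $P(t)$, where
$$
dm=IP\,(dX-m\,dt)=\sqrt I\,P\,d\beta,\qquad \dot P=2\mathcal D-IP^2, \tag{4}
$$
and $\beta$ is a standard Brownian motion.

We write $P$ for the solution with $P(0)=\sigma_0^2$ and $P_0$ for the solution starting from zero:
$$
P_0(t)=P_\infty\tanh\gamma t,\qquad P_\infty=\sqrt{2\mathcal D/I},\qquad\gamma=\sqrt{2\mathcal DI}. \tag{5}
$$
Both tend to $P_\infty$. The equation for $P$ is the Riccati equation for the diversity in Ref. [3], with $I$ in place of $\lambda_0$.

Subtracting Eq. (4) from Eq. (1) gives, for $s\le t$,
$$
\theta(t)-m(t)=\Phi(s,t)\,[\theta(s)-m(s)]+(\text{noise from }[s,t]),\qquad \Phi(s,t)=e^{-I\int_s^tP}. \tag{6}
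$$

### B. Adding the observations of relatives

Fix a protocol, an agent $i$ and a window $[t-T,t]$. We condition on the seed, on all meetings, on the entire state of the system up to time $t-T$, and on the observations in $C(i,t)$.

Two policies are in the same *family* if they have the same ancestor at time $t-T$. Let $Y_i$ be the total duration of those segments of $C(i,t)$, within the window, that carry the family of $(i,t)$ but are not on its lineage.

**Lemma 1.** *Under this conditioning, $\theta_i(t)$ is Gaussian, and its variance $v_i$ satisfies*
$$
1/v_i\le 1/P_0(T)+IY_i . \tag{7}
$$
*If $T=t$ and the initial policies are not conditioned on, the same holds with $P$ in place of $P_0$.*

*Proof.* Follow, forward in time, the vector of policies of the agents in the cone, conditioned on the observations made in the cone so far. It is initially Gaussian, possibly degenerate. Between meetings, the vector Kalman–Bucy theorem keeps it Gaussian and updates its covariance deterministically.

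At a meeting, coordinates are copied, exchanged or dropped. The cone of that meeting lies inside $C(i,t)$, so this linear map is determined by the conditioning data, and the vector stays Gaussian. The final covariance is therefore the one obtained by treating the realized genealogy as fixed in advance.

For a fixed genealogy, different families are independent, so only the family of $(i,t)$ matters. Let $\vartheta(s)$, $0\le s\le T$, be the policy along the lineage, with time measured from the start of the window. Let $P$ denote the relevant solution of Eq. (4).

Given the observations on the lineage, $\vartheta(T)$ has variance $P(T)$. By Eq. (6), its covariance with $\vartheta(s)$ is $P(s)\Phi(s,T)$. The regression coefficient $h(s)=P(s)\Phi(s,T)/P(T)$ satisfies
$$
h'(s)=2\mathcal D\,\Phi(s,T)/P(T)\ge0,\qquad h(T)=1,
$$
so $0\le h\le1$.

Now reveal the residuals $\vartheta(s)-h(s)\vartheta(T)$ and all mutations off the lineage. Given the lineage observations, these are independent of $\vartheta(T)$, and revealing them can only lower the final variance. An observation on a branch that left the lineage at time $s$ then reduces to $h(s)\vartheta(T)\,dt+I^{-1/2}dW$. Together, such observations add at most $IY_i$ to the inverse variance. ∎

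### C. Counting the observations of relatives

A protocol can favor the lineages that happen to be well documented, so it is not enough to estimate $Y_i$ on a typical path. The next bound allows for this. It rests on the fact that an agent carries only one policy at a time.

**Lemma 2.** *For every protocol,*
$$
\frac1N\sum_i\mathbb E\,Y_i\le\frac{\lambda T^2(2+\ln N)^2e^{\lambda T}}{N-1}. \tag{8}
$$

*Proof.* Measure time from the start of the window and put $\ell=2+\ln N$. Let $J(s',s)$ be the maximum, over agents $k$, of the number of agents reachable at time $s$ from $(k,s')$.

For fixed $k$, this number is dominated by a Yule process, in which each individual splits at rate $\lambda$. The size of that process is geometric with mean $e^{\lambda(s-s')}$. It is therefore dominated by $1+e^{\lambda(s-s')}\xi$, with $\xi$ a unit exponential variable. A union bound over $k$ gives
$$
\mathbb E\,J(s',s)\le\ell\,e^{\lambda(s-s')}.
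$$

Let $Z_j(a,s)$ be the total duration of the segments of $C(j,s)$, within the window, that carry family $a$. At time $s'$ this family has at most $J(0,s')$ members. Each of them lies in at most $J(s',s)$ of the cones $C(j,s)$. Hence, for every $a$,
$$
\sum_jZ_j(a,s)\le\Gamma(s):=\int_0^sJ(0,s')\,J(s',s)\,ds' .
$$
The two factors depend on disjoint time intervals and are independent, so $\mathbb E\,\Gamma(s)\le\ell^2se^{\lambda s}$.

Let $a_i(s)$ be the family of agent $i$, so that $Y_i(s)=Z_i(a_i(s),s)-s$. This quantity is constant between meetings. When $i$ meets $j$, their cones merge, and an agent leaving with the policy of $i$ has $Y\le Y_i+Z_j(a_i,s)$. Whatever the decision, $\sum_kY_k$ increases by at most
$$
Y_i+Y_j+2Z_j(a_i,s)+2Z_i(a_j,s).
$$
Decisions do not depend on future meetings. We may therefore sum over pairs with rate $\lambda/(N-1)$, and $y=N^{-1}\sum_i\mathbb E\,Y_i$ obeys
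$$
\dot y\le\lambda y+\frac{2\lambda}{N-1}\,\ell^2se^{\lambda s},\qquad y(0)=0.
$$
Integration gives Eq. (8). ∎

### D. The resulting bound

We have $\mathbb E\,\theta_i(t)^2\ge\mathbb E\,v_i$, and trivially $Y_i\le(N-1)T$. Jensen's inequality for the function $1/v$, combined with Lemmas 1 and 2, proves the following.

**Theorem 1.** *In the model of Sec. II, for all $N\ge2$ and $0<T\le t$,*
$$
\frac1{\mathcal E_N(t)}\le\frac1{P_0(T)}+I\min\left\{(N-1)T,\ \frac{\lambda T^2(2+\ln N)^2e^{\lambda T}}{N-1}\right\}. \tag{9}
$$
*For $T=t$, $P_0$ may be replaced by $P$.*

The last term vanishes as $N\to\infty$ whenever $\lambda T\le(1-\eta)\ln N$ with $\eta>0$ fixed. Over such a window, the rest of the population adds asymptotically nothing to what a single lineage reveals.

## IV. Application 1: The optimal protocol in the kinetic limit

### A. Reduction to a tree

Follow a cone backward in time. When it contains $k$ agents, a new one joins at rate $\lambda k(N-k)/(N-1)$, and two of its members meet at rate $\lambda k(k-1)/[2(N-1)]$. It can therefore be coupled to a Yule tree, with the coupling failing at rate $3\lambda k(k-1)/[2(N-1)]$. In the Yule tree, $\mathbb E\,k(k-1)\le2e^{2\lambda s}$ at depth $s$. Over a window of length $T$,
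$$
\Pr(\text{coupling fails})\le3e^{2\lambda T}/N. \tag{10}
$$

Take $T=t$, condition on the seed and the meetings, and suppose that the cone is a tree. It then contains no relatives. The policy on each branch has conditional variance $P(s)$, and its conditional mean $m$ solves Eq. (4) along its lineage. Thus, on a tree,
$$
\mathbb E\,\theta^2=P(t)+\mathbb E\,m^2 . \tag{11}
$$

Equation (4) has the form of the memory equation (2). We define the *filter protocol* to be the protocol of Sec. II B with
$$
m_i(0)=\mu_0,\qquad\lambda_{\mathcal M}(t)=IP(t),\qquad\alpha_T=\infty . \tag{12}
$$
In it, the agent with the smaller $|m|$ always teaches.

This protocol makes $|m|$ stochastically smallest on every branch, as we see by induction from the leaves. Along a branch, $|m|$ is a reflected Brownian motion with a deterministic clock, driven by noise independent of the earlier data. This evolution preserves stochastic order. At a node, the two incoming values are independent, since they depend on disjoint subtrees. Under any protocol the outgoing value is at least their minimum, and under the filter protocol it equals their minimum.

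On the Yule tree, the optimal $|m|$ is replaced at rate $\lambda$ by the smaller of two independent copies. As in McKean's representation [15] and in Ref. [10], its tail $G(x,t)=\Pr(|m|>x)$ solves a Fisher–KPP equation, here on the half-line $x>0$:
$$
\partial_tG=\tfrac12IP(t)^2\,\partial_x^2G-\lambda G(1-G),\qquad G(0,t)=1,\qquad G(x,0)=\mathbf 1_{x<|\mu_0|}. \tag{13}
$$

### B. The exact optimum

For a constant diffusion coefficient $\kappa$, substitution shows that $\kappa G''=\lambda G(1-G)$ with $G(0)=1$ is solved by
$$
G_\kappa(x)=\tfrac32\operatorname{sech}^2\!\Big(\tfrac x2\sqrt{\lambda/\kappa}+c_0\Big),\qquad \tanh c_0=1/\sqrt3 . \tag{14}
$$
In Eq. (13), $\frac12IP^2\to\mathcal D$. Since $e^{-2c_0}=2-\sqrt3$, an integration by parts gives
$$
\int_0^\infty2x\,G_{\mathcal D}(x)\,dx=\frac{12\mathcal D}{\lambda}\int_0^\infty[1-\tanh(z+c_0)]\,dz=12\ln(3-\sqrt3)\,\frac{\mathcal D}{\lambda}. \tag{15}
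$$

**Theorem 2.** *Consider the model of Sec. II with $\mathcal D,I,\lambda,\mu_0,\sigma_0$ fixed.*

*(i) For each $t>0$, $\lim_{N\to\infty}\mathcal E_N(t)=P(t)+\int_0^\infty2x\,G(x,t)\,dx$. The filter protocol attains this limit for every $t$.*

*(ii) As $t\to\infty$, this limit tends to*
$$
\boxed{\ \mathcal E_\infty=\sqrt{\frac{2\mathcal D}{I}}+12\ln(3-\sqrt3)\,\frac{\mathcal D}{\lambda}\ } \tag{16}
$$

*(iii) The lower bound also holds with the limits exchanged: $\liminf_{N\to\infty}\liminf_{t\to\infty}\mathcal E_N(t)\ge\mathcal E_\infty$.*

*Proof.* For the lower bound in (i), discard the event that the coupling fails. Apply Eq. (11) and the stochastic ordering to $\min(m^2,A)$. Then let $N\to\infty$, followed by $A\to\infty$.

For the upper bound, the filter protocol gives the stated value on trees, so it remains to control the discarded event. The policy $\theta_i(t)$ is one of the values obtained by accumulating mutations along the paths ending at $(i,t)$. Given the meetings, each such value is Gaussian with mean $\mu_0$ and variance $\sigma_0^2+2\mathcal Dt$. The mean number of paths is $e^{\lambda t}$. Hence $\mathbb E\,\theta_i(t)^4$ is bounded uniformly in $N$, and by Eq. (10) the discarded event contributes $o(1)$.

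Appendix A shows that $G(\cdot,t)\to G_{\mathcal D}$ under a uniform exponential tail bound. With Eq. (15), this proves (ii).

For (iii), repeat the argument of Sec. IV A in the window $[t-T,t]$, conditioning on the state up to time $t-T$. The leaves then have variance zero and $|m|\ge0$. Uniformly in $t\ge T$, the error is at least the limit in (i) at time $T$ for $\mu_0=\sigma_0=0$, minus a term that vanishes as $N\to\infty$. Now let $T\to\infty$ and use (ii). ∎

The first term of Eq. (16) is the variance with which a lone agent can estimate its own policy. The second, about $2.85\,\mathcal D/\lambda$, is the cost of waiting for meetings. The optimal memory rate tends to $\gamma$, independently of $\lambda$. For weak mutations this memory is much *slower* than teaching, which reverses the usual ordering of time scales.

### C. Comparison with the kinetic equation

In our variables, the kinetic equation of Ref. [3] for the normalized density $f(\theta,m)$, before linearization, reads
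$$
\partial_tf=-\lambda_{\mathcal M}\partial_m[(\theta-m)f]+\frac{\lambda_{\mathcal M}^2}{2I}\partial_m^2f+\mathcal D\partial_\theta^2f+\lambda f\!\int\!\tanh[\alpha_TF^2(m'^2-m^2)]\,f(\theta',m')\,d\theta'dm'. \tag{17}
$$
Set $\lambda_{\mathcal M}=\gamma$, so that $\lambda_{\mathcal M}^2/2I=\mathcal D$. Let $g$ be the centered Gaussian density of variance $P_\infty$, which obeys $2\mathcal Dg'(z)=-\gamma zg(z)$. For $f=g(\theta-m)\psi(m)$, the first three terms on the right sum to $\mathcal Dg\psi''$. For $\alpha_T=\infty$, the integral equals $2G(|m|)-1$, where $G$ is the tail of $|m|$. Differentiating the equation for $G_{\mathcal D}$ then shows that
$$
f(\theta,m)=-\tfrac12\,g(\theta-m)\,G_{\mathcal D}'(|m|) \tag{18}
$$
is an exact stationary solution of the nonlinear equation.

The same information limit appears after linearization. The last term of Eq. (17) becomes $-\frac12\lambda_0(m^2-\langle m^2\rangle)f$, with $\lambda_0=2\lambda\alpha_TF^2$. A centered Gaussian of covariance $\Sigma$ is stationary when
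$$
\lambda_0\Sigma_{\theta m}^2=2\mathcal D,\quad
\lambda_{\mathcal M}(\Sigma_{\theta\theta}-\Sigma_{\theta m})=\lambda_0\Sigma_{\theta m}\Sigma_{mm},\quad
2\lambda_{\mathcal M}(\Sigma_{\theta m}-\Sigma_{mm})+\frac{\lambda_{\mathcal M}^2}I=\lambda_0\Sigma_{mm}^2 .
$$
Eliminating $\Sigma_{mm}$ gives
$$
\frac{\Sigma_{\theta\theta}^2}{2\mathcal D}=\frac1{\lambda_0}+\frac1I+\frac2{\lambda_{\mathcal M}}\sqrt{\frac{2\mathcal D}{\lambda_0}} . \tag{19}
$$
The variance $\sqrt{2\mathcal D/\lambda_0}$ in the uncertainty relation therefore requires $\lambda_0\ll I$, in addition to a fast memory. This saturation is already implicit in the factor $1/(1+\chi b)$ of the effective reward in Sec. VI B of Ref. [3], where $\chi b$ corresponds to $\lambda_0/I$. Theorem 2 shows that, in the present model, no change of protocol removes it.

## V. Application 2: Finite populations with weak mutations

### A. Optimal error and optimal size

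The dimensionless mutation rate is $\varepsilon=2\mathcal DI/\lambda^2$. When it is small, a policy changes little while a message crosses the population, and the observations of relatives become useful. Theorem 1 turns out to be sharp in this regime.

**Theorem 3.** *Consider the model of Sec. II, fix $\eta>0$ and let $\varepsilon\to0$.*

*(i) Uniformly for $\varepsilon^{-1-\eta}\le N\le e^{1/\varepsilon}$, both $\liminf_{t\to\infty}\mathcal E_N(t)$ and $\limsup_{t\to\infty}\mathcal E_N(t)$ equal*
$$
\boxed{\ (1+o(1))\,\sqrt{\frac{2\mathcal D}{I}}\ \tanh\!\Big(\sqrt\varepsilon\,\ln\frac N\varepsilon\Big)\ } \tag{20}
$$
*The lower bound holds uniformly for all $N\ge2$.*

*(ii) The infimum over all $N\ge2$ of either limit is $(1+o(1))\,(4\mathcal D/\lambda)\ln(1/\varepsilon)$. Any population size that achieves this value asymptotically satisfies $N=\varepsilon^{-1+o(1)}$.*

At fixed $I$ and $\lambda$, the best finite population thus has an error of order $\mathcal D\ln(1/\mathcal D)$, compared with $\sqrt{\mathcal D}$ in the kinetic limit.

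From now on we measure time in units of $1/\lambda$ and policies in units of $\sqrt{\lambda/I}$. Then $\lambda=I=1$, $2\mathcal D=\varepsilon$ and $P_0(t)=\sqrt\varepsilon\tanh(\sqrt\varepsilon\,t)$. We put $T=\ln(N/\varepsilon)$, so that Eq. (20) is $(1+o(1))P_0(T)$.

### B. Lower bound

Apply Eq. (9) with the window length $T_1=T-6\ln T$. Its last term is $O(1/(\varepsilon T^2))$, whereas $1/P_0(T_1)\ge1/(\varepsilon T)$. Concavity gives $P_0(T_1)\ge(T_1/T)P_0(T)$. Since $T\to\infty$ uniformly in $N$, the lower bound in (i) follows.

### C. A protocol that attains the bound

The two parts of $T=\ln N+\ln(1/\varepsilon)$ have separate roles. It takes a time $\ln N$ to distribute a few candidate policies, and a time $\ln(1/\varepsilon)$ to collect enough measurements of each. Set
$$
u=(\ln T)^3,\qquad K=\lceil e^{6u}\rceil,\qquad w=2\ln K,\qquad q=\lceil1/\varepsilon\rceil,\qquad n=K^2q .
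$$
The protocol repeats the following cycle. For each cycle, the seed designates a fresh, uniformly random set of $K$ *founders*.

1. **Drift**, for a time $T^2$. There is no teaching.
2. **Broadcast**, for a time $\ln N+w$. Initially the founders are the only *carriers*. A carrier who meets a non-carrier teaches it and makes it a carrier. It also passes on the founder's name and the observations made along the lineage. No other teaching occurs.
3. **Measurement**, for a time 1. There is no teaching. Each carrier stores its increment of $X$.
4. **Gossip**, for a time $\ln n+w$. There is no teaching, and agents exchange all their records. The *panel* of agent $j$ consists of the first $n$ agents, including $j$, found by following its cone backward through this phase, or all of them if there are fewer. At the end, a carrier $j$ averages the stored values of the panel members who share its founder. Starting from this average, it runs the filter (4) with variance $P_0$ along its lineage through phases 2–4, and obtains $m_j$. A non-carrier sets $m_j=\infty$.
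5. **Selection**, for a time $u$. The agent with the smaller $|m|$ teaches and passes on its value of $m$, which is no longer updated. Ties produce no teaching.

Appendix B proves that, after sufficiently many cycles, every cycle ends with error at most $(1+o(1))P_0(T)$. Delaying the start by less than one period makes a cycle end at any prescribed late time. This completes the proof of (i).

### D. The best population size

Use the first term of the minimum in Eq. (9), together with $\coth z\le1/z+z/3$. For every window length $s\le t$,
$$
1/\mathcal E_N(t)\le1/(\varepsilon s)+Ns .
$$
The choice $s=(\varepsilon N)^{-1/2}$ gives $\liminf_t\mathcal E_N(t)\ge\frac12\sqrt{\varepsilon/N}$. For $N\le\varepsilon^{-1+\eta}$, this is much larger than $\varepsilon\ln(1/\varepsilon)$.

By (i), the error is at least $(2-\eta-o(1))\,\varepsilon\ln(1/\varepsilon)$ for $N\ge\varepsilon^{-1+\eta}$. It is at least $(2+\eta-o(1))\,\varepsilon\ln(1/\varepsilon)$ for $N\ge\varepsilon^{-1-\eta}$, and this last value is attained at $N=\lceil\varepsilon^{-1-\eta}\rceil$. Since $\eta$ is arbitrary, restoring units proves (ii). ∎

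## VI. Discussion and conclusion

### A. Main findings

In the model studied here, the accuracy of learning by copying is set by how well an agent can estimate the policy it carries. In the kinetic limit only its own lineage is informative. One copied running average is then optimal among all possible memories, and the error is given by Eq. (16).

In a large finite population with weak mutations, relatives can supply an essentially exact value of the policy, but one that is out of date by $\lambda^{-1}\ln(N/\varepsilon)$. Equation (20) is the filtering error accumulated during this delay. Adding agents lengthens the delay.

### B. Limitations

- The policy is scalar, the drift is linear in it, and the noise is white with fixed amplitude. The finite persistence time and the policy-dependent diffusivity studied in Ref. [3] are not covered.
- Partners are uniformly random. In a spatial swarm relatives stay close to each other, and Lemma 2 does not apply.
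- Attainment of Eq. (16) is proved with $N\to\infty$ taken first. For the opposite order we prove only the lower bound.
- The constant in Eq. (20) is attained at a prescribed time. At all late times simultaneously, we prove only the bound $O(\varepsilon T^2\ln^6T)$ in reduced units. For $N$ polynomial in $1/\varepsilon$, this is still far below the kinetic optimum, which is about $\sqrt\varepsilon$.
- The five-phase protocol is an asymptotic construction, and its parameters are not meant for practical use.

### C. Connections to robotics, evolution and machine learning

For a well-mixed swarm in the kinetic limit, Theorem 2 gives a design rule: copy the memory, always follow the higher reward, and let the memory time settle at $(2\mathcal DI)^{-1/2}$. Once $\lambda\gg\gamma$, further communication brings little, and substantial gains require less noise or fewer mutations.

In evolutionary terms, the copied memory acts as a pedigree record. Theorem 1 extends the breeders' limit [5–7] to populations without a central register, in which records travel through the same encounters as the trait.

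In machine learning terms, the results bound every decentralized method that treats the parameter of this model as a black box. A method that reads parameter values could learn from unrelated agents by regression, and lies outside our class.

## Appendix A: Long-time limit of Eq. (13)

Let $\kappa_+=\sup_t\frac12IP(t)^2<\infty$. The profile $G_{\kappa_+}$ is convex, so $G_{\kappa_+}(x-|\mu_0|)$ is a supersolution of Eq. (13) on $x>|\mu_0|$. The comparison principle gives
$$
G(x,t)\le G_{\kappa_+}(x-|\mu_0|)\qquad(x\ge|\mu_0|,\ t\ge0). \tag{A1}
$$

By parabolic regularity, every sequence $t_k\to\infty$ has a subsequence along which $1-G(x,t_k+t)$ converges locally uniformly. The limit $U$ is defined for all $t\in\mathbb R$ and solves
$$
\partial_tU=\mathcal D\,\partial_x^2U+\lambda U(1-U),\qquad U(0,t)=0 .
$$

We now use the classical barrier argument [16]. Fix $x_1>|\mu_0|$. Let $\underline U=\delta\sin[\pi(x-x_1)/L]$ on $[x_1,x_1+L]$, and $\underline U=0$ elsewhere. For large $L$ and small $\delta$, this is a stationary subsolution. By Eq. (A1), $\underline U\le U\le1$ at all times if $\delta$ is small enough.

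The solutions started from $\underline U$ and from $1$ are monotone in time. They converge to steady states that vanish at $0$ and take values in $(0,1]$ for $x>0$. Such a state is concave, hence increasing, and tends to $1$. The first integral of the stationary equation then fixes its slope at $0$, so it equals $1-G_{\mathcal D}$.

Starting the comparison arbitrarily far in the past gives $U=1-G_{\mathcal D}$. Hence $G(\cdot,t)\to G_{\mathcal D}$, and Eq. (A1) gives convergence of the second moment.

## Appendix B: Analysis of the five-phase protocol

The constants $c,C>0$ and all asymptotic estimates are uniform over the range of $N$ in Theorem 3(i). In this range, $\ln N\le T\le2\ln N\le2/\varepsilon$ and $K=N^{o(1)}$. In particular, $n$ and $K^6$ are at most $N/2$ for small $\varepsilon$.

Put $P_*=P_0(T)$ and $\sigma=T\sqrt\varepsilon$. Since $c\min(\varepsilon T,\sqrt\varepsilon)\le P_*\le\varepsilon T$, we have
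$$
\varepsilon u=o(P_*). \tag{B1}
$$

Fix one cycle and an agent $i$ at its end. Let $S$ be the set of agents in its cone at the start of phase 5, and let $\Pi$ be the number of paths to $i$ across phase 5. The meetings and founders of the cycle are independent of its starting state and of the Brownian motions. They determine the genealogy in phases 1–4.

### 1. Typical genealogies

The number of carriers, and the width of a cone followed backward, both grow from $k$ to $k+1$ at rate $\nu_k=k(N-k)/(N-1)\ge1$. We have $1/\nu_k\le1/k+1/(N-k)$. The time $\tau_k$ needed to reach $k\le N/2$ therefore obeys
$$
\mathbb E\,e^{\tau_k/2}\le\prod_{l<k}\Big(1-\frac1{2\nu_l}\Big)^{-1}\le C\sqrt k,\qquad\Pr(\tau_k>\ln k+w)\le\frac CK. \tag{B2}
$$

Imagine phase 2 continued until all agents are carriers. Each new carrier is a uniform non-carrier taught by a uniform carrier. Group the agents by their ancestor at the moment when there are $k\ge K$ carriers. The group sizes follow Pólya's urn, so they are uniform over the compositions of $N$ into $k$ positive parts. Two given agents are in the same group with probability
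$$
\frac{2(N-k)}{(k+1)(N-1)}\le\frac2k. \tag{B3}
$$
Call two distinct carriers *close* if they are in the same group for $k=K^6$.

Let $\mathcal A$ be the event that all of the following hold.

- (a) The cone in phase 5 is a tree, and $|S|\ge e^{u/4}$.
- (b) The agents of $S$ are carriers with distinct founders.
- (c) There are $K^6$ carriers within time $4w$ of the start of phase 2.
- (d) Each $j\in S$ has a full panel, containing at least $q$ carriers with its founder and at most $q^2/T$ ordered close pairs.

For a fixed agent or pair of agents, each requirement in (b)–(d) fails with probability $O(1/K)$, for the following reasons.

- By Eq. (B2), the cone of $j$ across phase 2 reaches $\lfloor N/2\rfloor$ agents except with probability $C/K$. It then misses all founders with probability at most $(2/3)^K$.
- Two agents share a founder with probability at most $2/K$, by Eq. (B3).
- Condition (c) and the fullness of a panel follow from Eq. (B2).
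- At most $Kq$ panel members are carriers whose founder has fewer than $q$ carriers in the panel. The panel is independent of phase 2, so by exchangeability $j$ is one of them with probability at most $Kq/n=1/K$.
- The mean number of ordered close pairs in a panel is at most $2n^2/K^6=2q^2/K^2$. Markov's inequality bounds the failure probability by $2T/K^2$.

The set $S$ is independent of phases 1–4, and $\mathbb E|S|^2\le2e^{2u}$. Together with Eq. (10), this shows that the tree property and (b)–(d) hold outside an event of probability $Ce^{-4u}$.

To control $\Pi$, let $p_j$ count the paths to $i$ from agent $j$, going backward in time. A meeting of $j$ and $k$ increases $\Pi=\sum_jp_j$ by $p_j+p_k\le\Pi$. Summing over pairs gives $\mathbb E\,\Pi=e^u$ and $\mathbb E\,\Pi^2\le e^{3u}$.

On a tree, $\Pi=|S|$. By the geometric law of the Yule process and Eq. (10), a tree with $|S|<e^{u/4}$ occurs with probability at most $Ce^{-3u/4}$. Applying the Cauchy–Schwarz inequality to the other failures, we obtain
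$$
\mathbb E[\Pi;\mathcal A^c]\le Ce^{-u/2}. \tag{B4}
$$

Whether or not $\mathcal A$ holds, the final policy $\theta_i$ is one of $\Pi$ candidate values. Given the meetings and founders, each candidate is the starting policy of a specified agent plus an independent centered Gaussian of variance at most $2\sigma^2$. Let $H=\max_j\mathbb E\,e^{|\theta_j|/\sigma}$ at the start of the cycle. Summing over candidates gives
$$
\mathbb E[e^{|\theta_i|/\sigma};\mathcal A^c]\le Ce^{-u/2}H,\qquad\mathbb E[\theta_i^2;\mathcal A^c]\le C\sigma^2e^{-u/2}H. \tag{B5}
$$

### 2. Accuracy of the estimates

Condition on the starting state, and on meetings and founders for which $\mathcal A$ holds.

For $j\in S$, the panel average estimates the founder's policy at the start of phase 2 without bias. Each stored value has an error of variance at most $1+2\varepsilon T\le5$. The covariance of two errors is at most $2\varepsilon T$ for a close pair. For any other pair it is at most $4w\varepsilon$, by (c). By (d), the error of the average has variance at most
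$$
5/q+2\varepsilon+4w\varepsilon=O(\varepsilon u).
$$

Phases 2–4 last for a time $T+O(u)$, and $\dot P_0\le\varepsilon$. Let $e_j=\theta_j-m_j$ at the end of phase 4. By Eq. (6), $e_j$ is the error of a filter started from the true value, plus at most a unit multiple of the error of the panel average. The triangle inequality and Eq. (B1) give
$$
\mathbb E\,e_j=0,\qquad\operatorname{Var}e_j\le(1+o(1))P_* .
$$

By (b), the Gaussian pairs $(m_j,e_j)$, $j\in S$, depend on disjoint noise increments and are independent. Let $y_j$ be the policy of the founder of $j$ at the start of the cycle. The drift in phase 1 has variance $\sigma^2$ and shifts $\theta_j$ and $m_j$ equally, so $e_j$ does not depend on it. Therefore
$$
\mathbb E\,m_j=y_j,\qquad\sigma^2\le\operatorname{Var}m_j\le2\sigma^2,\qquad\operatorname{Cov}(e_j,m_j)=O(\varepsilon T).
$$
Gaussian regression gives $e_j=\beta_j(m_j-y_j)+e_j'$, with $|\beta_j|\le C/T$. The residuals $e_j'$ are independent of all the $m_k$, $k\in S$.

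Phase 5 delivers to agent $i$ the policy of the agent $j_*\in S$ with the smallest $|m_j|$. Thus
$$
\theta_i=m_{j_*}+R,\qquad R=\beta_{j_*}(m_{j_*}-y_{j_*})+\zeta .
$$
Here $\zeta$ is the sum of $e'_{j_*}$ and the mutations of phase 5. Given the $m_j$, it is a centered Gaussian of variance at most $(1+o(1))P_*+\varepsilon u=o(\sigma^2)$.

Put $Q=\max_{j\in S}|m_j-y_j|/\sigma$. Since $|S|\le K$, we have $\mathbb E\,Q^2\le Cu$ and $\mathbb E\,e^Q\le CK$. The first term of $R$ therefore has second moment $O(\varepsilon u)$. Also, Jensen's inequality gives $\mathbb E\,e^{CQ/T}\le(CK)^{C/T}\to1$. Under the present conditioning, and for small $\varepsilon$,
$$
\mathbb E\,R^2\le(1+o(1))P_*,\qquad\mathbb E\,e^{2|R|/\sigma}\le2. \tag{B6}
$$

### 3. Stability over many cycles

Let $z$ be a median of the numbers $|y_j|/\sigma$, $j\in S$. At least half of them are at least $z$, so $e^z$ is at most twice the average of $e^{|y_j|/\sigma}$. The founders involved are chosen independently of the starting state. Without conditioning, we therefore have
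$$
\mathbb E[e^z;\mathcal A]\le2H. \tag{B7}
$$

Return to the conditioning of the previous subsection. At least $e^{u/4}/2$ agents of $S$ have $|y_j|\le z\sigma$. Each of them independently satisfies $|m_j|\le\sigma\max(z-3,1)$ with probability at least $c$. They all fail with probability $o(1)$. On that event, we bound $|m_{j_*}|$ by one of these $|m_j|$ and use the Cauchy–Schwarz inequality. This gives
$$
\mathbb E\,e^{2|m_{j_*}|/\sigma}\le e^2+(e^{-6}+o(1))\,e^{2z}.
$$
Combine this with Eq. (B6) by the Cauchy–Schwarz inequality, and average using Eqs. (B5) and (B7). The value $H'$ of $H$ at the end of the cycle satisfies
$$
H'\le\sqrt2\,e+\big(2\sqrt2\,e^{-3}+o(1)\big)H\le4+H/2 .
$$
Initially $H$ is finite, uniformly over starting delays of less than one period. Hence $H\le9$ after finitely many cycles.

### 4. Error at the end of a cycle

Suppose that $H\le9$, and put $A=4\ln T$.

If $z\le A$, at least $e^{u/4}/2$ agents of $S$ independently satisfy $|m_j|\le\sigma/T=\sqrt\varepsilon$, each with probability at least $cT^{-1}e^{-(A+1)^2/2}$. Since $u=(\ln T)^3$, they all fail with probability at most $\exp(-e^{u/5})$. Treating that event as above, we find that the conditional mean of $m_{j_*}^2$ is $O(\varepsilon)$.

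If $z>A$, this conditional mean is at most
$$
\sigma^2(z^2+2)\le C\sigma^2e^{z-A/2}=C\varepsilon e^z .
$$

By Eq. (B7), the two cases give $\mathbb E[m_{j_*}^2;\mathcal A]=O(\varepsilon)=o(P_*)$. Equation (B5) bounds the contribution of $\mathcal A^c$ by $o(\varepsilon)$. Equation (B6) and the triangle inequality now give
$$
\mathbb E\,\theta_i^2\le(1+o(1))P_*,
$$
as required in Sec. V C.

Finally, at any time within such a cycle, the sum over candidates used for Eq. (B5) gives $\mathbb E\,e^{|\theta_i|/\sigma}\le Ce^u$. By Jensen's inequality, $\mathbb E\,\theta_i^2\le C\sigma^2u^2=C\varepsilon T^2\ln^6T$. This is the bound at all late times quoted in Sec. VI B.
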